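# SUBSTITUTION BETWEEN VITAL RESOURCES IN AN UNSTABLE CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate the gain from buying amounts $e_1,\dots,e_m$ of the resources in a convex program with a differentiable objective and a nonempty bounded solution set. No constraint qualification is assumed. For analytic constraints the gain is, up to constant factors, a maximum of minima of powers of the individual $e_k$. For integers $m,s\ge2$, a Cobb–Douglas gain is possible with $C^{s-1,1}$ constraints exactly when its degree is at most $1/s$. For $m\ge2$ and positive weights $b_k$ with sum one, the gain $(e_1^{b_1}\cdots e_m^{b_m})^{1/2}$ is possible with $C^{2,\alpha}$ constraints if $\alpha<\min b_k$, and impossible if $\alpha>\min b_k$.

## 1. *Introduction.*

We study the program

$$(P)\qquad \begin{cases}\text{minimize } f(x)\\ \text{subject to}\\ \qquad g^k(x)\le0,\quad k\in P=\{1,\dots,m\},\\ \qquad x\in X,\end{cases}$$

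where $f,g^k:R^n\to R$ are convex and differentiable and $X$ is a polyhedron. Throughout, the solution set is assumed nonempty and bounded. We regard $-f$ as the return of a plant and $g^k$ as its excess use of the $k^{th}$ resource. The set $X$ describes restrictions that cannot be relaxed, such as nonnegativity. Put

$$v(e)=\inf\{f(y):y\in X,\ g(y)\le e\},\qquad G(e)=v(0)-v(e),\qquad e\in[0,1]^m.$$

We call $G(e)$ the *gain* from the purchase $e$.

A Kuhn–Tucker vector $\lambda$ gives $G(e)\le\lambda e$. If no such vector exists, then (P) is unstable. Wolkowicz [9] identified a set of 'vital' resources which, when nonempty, yields an infinite marginal return if bought together. He also found finite prices for the resources whose constraints do not vanish on the whole feasible set.

Infinite prices do not tell us how much of one vital resource replaces another. One might hope to use finite elasticities instead, that is, a Cobb–Douglas law

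$$G(e)\asymp e_1^{\gamma_1}\cdots e_m^{\gamma_m},\qquad \gamma_k>0,\quad m\ge2. \tag{1.1}$$

Here $\asymp$ means that each side is at most a constant times the other.

Our aim is to find out how far such a refinement of [9] can go. For analytic constraints we show that

$$G(e)\asymp\max_{N\in\mathcal N}\ \min_{k\in P}\ e_k^{1/N_k}\qquad\text{on }[0,1]^m, \tag{1.2}$$

where $\mathcal N$ is a finite set of vectors with entries in $\{1,2,4,6,\dots,\infty\}$. Every such function that vanishes at $0$ occurs. Thus the plant behaves as if it chose among finitely many recipes, none of which allows substitution, and (1.1) is impossible.

For $C^{s-1,1}$ constraints there is a sharp transition. Every continuous nondecreasing homogeneous function of degree in $(0,1/s]$ is a gain up to constant factors. Above that degree, only functions of the form (1.2) are. Between $C^{1,1}$ and $C^{2,1}$ the elasticities themselves enter the threshold. For example, the gain $(e_1e_2)^{1/4}$ occurs with $C^{2,\alpha}$ constraints for every $\alpha<1/2$ and for no $\alpha>1/2$.

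The closest quantitative results are the error bounds of Wang and Pang [8] for convex quadratics and of Borwein, Li and Yao [1] for convex polynomials. Yi, Li and Pong [10] recently obtained the exponent $\Delta^{-\min(m,n)}$ for polynomials of degree $\Delta$, which is best possible in the worst case. These are upper bounds in terms of a single measure of violation. They cannot distinguish the minimum, the maximum and the geometric mean of the $e_k$. Our estimates are two-sided and treat each resource separately. They also give the best error bound in the individual residuals, up to a constant, for every analytic convex system with a nonempty bounded feasible set.

Section 2 collects notation and tools. Section 3 contains the growth estimates and the principal construction. The theorems are in Section 4.

## 2. *Preliminaries.*

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed data, but not on running variables or indices. For $t\in[0,1]$ we set $t^\infty=0$ and $t^{1/\infty}=1$. An empty maximum is $0$. Dot products are written by juxtaposition.

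The set $\{y\in X:f(y)\le v(0),\ g^k(y)\le1\text{ for all }k\}$ has the same recession cone as the solution set, and so is compact [6, §8]. Hence $v(e)$ is attained in a fixed bounded set.

Let $s>1$ be real, and write $s=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. A function has *class $s$* if it is locally $C^{l,\alpha}$. We say that (P) has class $s$, or is *analytic*, if all the $g^k$ have that property. A function $\Gamma$ is *realized* by (P) if $G\asymp\Gamma$ on $[0,1]^m$.

The set $E=\{1,2,4,6,\dots\}$ is closed under multiplication. For $N\in E\cup\{\infty\}$ put

$$N^*=\begin{cases}\max\{N,\ (s-1)/(s-N)\},&N<s,\\ \infty,&N\ge s.\end{cases} \tag{2.1}$$

If $N<s$, then $N^*=N$ unless $N$ is an even integer in $(s-1,s)$.

We use the following standard criterion. Let $h$ vanish on a closed set $K$ and be smooth off $K$. Then $h$ has class $s$ provided that, off $K$,

$$|\nabla^ih(y)|\le C\operatorname{dist}(y,K)^{s-i},\qquad 0\le i\le l+1. \tag{2.2}$$

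Indeed, the derivatives of order at most $l$ extend by zero. The Hölder estimate follows from the mean value theorem when $|y-y'|\le\frac12\operatorname{dist}(y,K)$, and from the case $i=l$ otherwise.

Every nonempty closed convex set $K$ has a convex *regularized distance* $\delta$, smooth off $K$, with

$$\tfrac23\operatorname{dist}(\cdot,K)\le\delta\le2\operatorname{dist}(\cdot,K),\qquad |\nabla^i\delta|\le C_i\delta^{1-i}\ \text{ off }K. \tag{2.3}$$

We recall Lieberman's construction [4]. Let $\varphi$ be a smooth probability density supported in $|w|\le\frac12$, and put

$$J(y,\tau)=\int\operatorname{dist}(y-\tau w,K)\varphi(w)\,dw.$$

This function is jointly convex and $\frac12$-Lipschitz in $\tau$. So $\tau=J(y,\tau)$ has a unique solution $\delta(y)$, which satisfies the first part of (2.3), and whose epigraph $\{J\le\tau\}$ is convex. For $\tau>0$ and $i\ge1$ we have $|\nabla^iJ|\le C_i\tau^{1-i}$, and implicit differentiation gives the second part. By (2.2), the convex function $\delta^q$ has class $q$ for every $q>1$.

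Let $\Phi\not\equiv0$ be continuous, nondecreasing and positively homogeneous of degree one on $R^m_+$. Let $K_\Phi$ be the closed convex hull of $\{(u,z):z\ge0,\ |u|\le\Phi(z)\}$, and let $\delta=\delta(u,z)$ be its regularized distance. Then

$$|u|\le C\,\Phi(|z_1|+\delta,\dots,|z_m|+\delta)\qquad\text{for all }(u,z)\in R^{m+1}. \tag{2.4}$$

To see this, note that Carathéodory's theorem and monotonicity give $|u|\le(m+1)\Phi(z)$ on $K_\Phi$. Apply this at the nearest point of $K_\Phi$, and absorb the distance to that point using $\Phi(\delta,\dots,\delta)=\delta\,\Phi(1,\dots,1)$.

Finally, take finitely many programs in separate variables, each with feasible set $\{0\}$ and with $g\ge0$ on $X$. Their *sum* is obtained by adding the objectives and, for each $k$, the $k^{th}$ constraints. Its gain is equivalent to the maximum of their gains.

## 3. *Growth Estimates.*

We begin with a single function. The splitting below is due to Schulz [7] for smooth convex functions of finite type; see also [2]. We need a version that allows flat directions and finite smoothness.

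PROPOSITION 3.1. *Let $r$ be convex and of class $s$, with $r(0)=0$ and $\nabla r(0)=0$. There is a splitting $R^n=U_s\oplus\bigoplus_pU_p$, where $p$ runs over the even integers in $[2,s)$, whose projections $\pi_s,\pi_p$ satisfy, on each bounded set,*

$$c\sum_p|\pi_py|^{p^*}\le r(y)\le C\Big(\sum_p|\pi_py|^p+|\pi_sy|^s\Big). \tag{3.1}$$

*If $r$ is analytic and $s$ is a sufficiently large integer, then $p^*=p$ and the last term may be omitted.*

*Proof.* Let $T$ be the Taylor polynomial of $r$ of degree $l<s$. Then

$$r=T+O(|y|^s),\qquad \nabla r=\nabla T+O(|y|^{s-1}).$$

Since $r\ge0$, the polynomial $t\mapsto T(td)$ either vanishes or begins with a positive multiple of an even power. For $a\le s$ the set

$$V_a=\{d:r(td)=O(|t|^a)\text{ as }t\to0\}$$

is a subspace, because $0\le 2r(td+td')\le r(2td)+r(2td')$. Put $U_s=V_s$, and let $U_p$ be a complement of $V_{\min(p+2,s)}$ in $V_p$.

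On $U_p$ the polynomial $T$ begins with a positive definite form of degree $p$, so $r(w)\asymp|w|^p$ for small $w\in U_p$. On $U_s$ we have $r(w)=O(|w|^s)$. Jensen's inequality now gives the upper bound.

We prove $r(y)\ge c|\pi_py|^{p^*}$ by induction on $p$. Let $w\in U_p$ have small norm $\tau$, and let $b\in U_a$ be a unit vector, $a\ne p$. Convexity and the upper bound, with $h=\tau^{p/a}$, give

$$|\nabla r(w)b|\le h^{-1}\max_\pm r(w\pm hb)\le C\tau^{p-p/a}. \tag{3.2}$$

If $a<p$, then $a^*=a$. The induction hypothesis and Young's inequality yield

$$|\nabla r(w)\pi_ay|\le C\tau^{p-p/a}r(y)^{1/a}\le C(\tau^p+r(y)).$$

If $a>p$, then by (3.2) the polynomial $w\mapsto\nabla T(w)b$ on $U_p$ is $o(\tau^{p-1})$, and hence $O(\tau^p)$. Thus, with $\beta=\min(1,s-p)$,

$$|\nabla r(w)\pi_ay|\le C\tau^{p-1+\beta}.$$

Suppose $\pi_py\ne0$, and take $w=\tau\pi_py/|\pi_py|$ with $\tau\le|\pi_py|/2$. Since $\nabla r(w)w\ge r(w)\ge c\tau^p$, we have

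$$\nabla r(w)(\pi_py-w)\ge c\tau^{p-1}|\pi_py|.$$

Inserting the last three estimates into $r(y)\ge\nabla r(w)(y-w)$ gives

$$\tau^{p-1}|\pi_py|\le C\big(r(y)+\tau^{p-1+\beta}\big).$$

Choose $\tau=(c'|\pi_py|)^{1/\beta}$, with $c'$ so small that $\tau$ is allowed and the last term can be absorbed. The claim follows because $1+(p-1)/\beta=p^*$.

If $r$ is analytic, the chain $V_2\supset V_4\supset\cdots$ becomes stationary, and $r$ vanishes identically on its last member. This proves the final assertion. □

Now let (P) be analytic or of class $s$, and translate so that $0$ is a solution. Let $P(0)$ be the set of constraints active at $0$. For $k\in P(0)$ write

$$g^k(y)=\nabla g^k(0)y+r_k(y),$$

and apply Proposition 3.1 to $r_k$. For a direction $d$, let $p_k(d)$ be the least even $p<s$ with $\pi_pd\ne0$ in this splitting, or $\infty$ if there is none.

We remove cancellations by a conformal decomposition, as in [5]. Form the finite list of linear functionals consisting of:

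- the coordinates of $R^n$ and the normals of the inequalities of $X$ active at $0$;
- $\nabla f(0)$ and the $\nabla g^k(0)$, $k\in P(0)$;
- the coordinates of all the projections $\pi_p$, for all $k\in P(0)$.

Their kernels divide $R^n$ into finitely many pointed polyhedral cones. A *frame* is a set $D$ of at most $n$ unit extreme vectors of one of these cones, all of which are feasible directions for $X$ at $0$. No functional on the list takes both signs on a frame.

By Carathéodory's theorem, each nonzero $y\in X$ can be written as $y=\sum_{d\in D}\mu_dd$, with $D$ a frame and $0<\mu_d\le C|y|$. For any bounded nonnegative combination $y=\sum\mu_dd$ of a frame, (3.1) and the absence of cancellation give

$$c\sum\mu_d^{\,p_k(d)^*}\le r_k(y)\le C\Big(\sum\mu_d^{\,p_k(d)}+|y|^s\Big). \tag{3.3}$$

Both sums are over the $d$ with $p_k(d)<\infty$. In the analytic case the star and the term $|y|^s$ are omitted.

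A *plan* consists of:

- a frame $D$ and a vector $d^0\in D$ with $\nabla f(0)d^0<0$;
- a set $B\subset P(0)$;
- for each $k\in P(0)\setminus B$, a vector $d^k\in D$ with $\nabla g^k(0)d^k<0$.

The resources in $B$ are bought. Each other active resource $k$ is released by moving along $d^k$. There are finitely many plans.

A plan defines a directed graph on $D\cup B$. For $k\in P(0)$, put $h(k)=k$ if $k\in B$, and $h(k)=d^k$ otherwise. Draw an arrow $d\to h(k)$ of weight $p_k(d)$ whenever this number is finite. Also draw an arrow $d\to k$ of weight $1$ whenever $k\in B$ and $\nabla g^k(0)d>0$.

For a vertex $a$, let $N(a)$ be the least product of the weights along a path from $d^0$ to $a$. Thus $N(d^0)=1$, and $N(a)=\infty$ if there is no path. The *exponent vector* of the plan has $N_k=N(k)$ for $k\in B$, and $N_k=\infty$ for all other $k\in P$. Its entries lie in $E\cup\{\infty\}$.

PROPOSITION 3.2. *If $G(e)>0$, then the exponent vector of some plan satisfies*

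$$G(e)\le Ce_k^{1/N_k^*}\qquad\text{for all }k\in P.$$

*In the analytic case, $N_k^*$ may be replaced by $N_k$.*

*Proof.* Let $y=\sum_{d\in D}\mu_dd$ attain $v(e)$. By convexity $G(e)\le-\nabla f(0)y$. So some $d^0\in D$ has $\nabla f(0)d^0<0$ and $\mu_{d^0}\ge cG(e)$.

Let $B=\{k\in P(0):-\nabla g^k(0)y\le e_k\}$, and put $\mu_k=e_k$ for $k\in B$. For these $k$,

$$r_k(y)\le2\mu_k,\qquad \nabla g^k(0)y\le\mu_k.$$

For $k\in P(0)\setminus B$ we have $\nabla g^k(0)y<0$. Among the $d\in D$ with $\nabla g^k(0)d<0$, choose $d^k$ with the largest coefficient. Then

$$r_k(y)\le2|\nabla g^k(0)y|\le C\mu_{d^k}.$$

This defines a plan. By (3.3), each arrow $a\to a'$ of even weight $p$ satisfies $\mu_{a'}\ge c\mu_a^{p^*}$. The same holds for weight $1$, since $\nabla g^k(0)$ does not change sign on $D$.

Suppose $N_k<s$, and follow a simple path from $d^0$ to $k$ with product $N_k$. If it has at most one even weight, the product of the starred weights is $N_k^*$. Otherwise every weight is at most $N_k-2<s-1$, and that product is $N_k\le N_k^*$. Since $G$ is bounded, both cases give $e_k\ge cG(e)^{N_k^*}$. For $N_k\ge s$ the assertion only says that $G$ is bounded.

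In the analytic case the path argument applies, without stars, to every finite $N_k$. □

Conversely, every plan can be carried out along a polynomial arc. These arcs take the place of the 'bad' direction of [9, Proposition 3.6].

PROPOSITION 3.3. *For each plan there is a polynomial arc $\xi:[0,1]\to X$ such that*

$$f(\xi(t))\le f(0)-ct,\qquad g^k(\xi(t))\le t^{\min(N_k,s)}\quad\text{for all }k\in P.$$

*In the analytic case, $g^k(\xi(t))\le t^{N_k}$.*

*Proof.* For a small fixed $\epsilon>0$, put

$$\xi(t)=\epsilon\sum_{d\in D}t^{N(d)}d.$$

Then $|\xi(t)|\le n\epsilon t$. The arc lies in $X$, and the inactive constraints stay negative on it. Since $\nabla f(0)d\le0$ on $D$,

$$f(\xi(t))-f(0)\le\epsilon t\,\nabla f(0)d^0+o(\epsilon t),$$

which gives the first assertion.

Let $k\in P(0)$. By the definition of $N$, we have $N(d)p_k(d)\ge N(h(k))$. So (3.3) gives

$$r_k(\xi(t))\le C\epsilon^2t^{N(h(k))}+C(\epsilon t)^s,$$

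with $C$ independent of $\epsilon$. If $k\notin B$, then $\nabla g^k(0)\xi(t)\le-c\epsilon t^{N(d^k)}$, which cancels the first term when $\epsilon$ is small. If $k\in B$, the arrows of weight $1$ give $\nabla g^k(0)\xi(t)\le C\epsilon t^{N_k}$. The constraint estimates follow for small $\epsilon$. In the analytic case the term $(\epsilon t)^s$ is absent. □

For $s=2+\alpha$ with $0<\alpha<1$, Propositions 3.2 and 3.3 leave room between the exponents $2$ and $2^*=1+1/\alpha$. The next construction uses this room to create substitution. The general phenomenon, that partial minimization can destroy the smoothness of a convex function, was studied by Kiselman [3].

Fix $\alpha,\eta\in(0,1)$ and weights $b_k>0$ with sum one, and let $\Gamma(e)=\prod e_k^{b_k/2}$. To a vector $a\in(0,1)^m$ attach the numbers

$$\epsilon=\Gamma(a),\qquad W=\epsilon^{1/\alpha},\qquad Z=\epsilon^\eta,\qquad\omega=Z^3,$$

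and the box

$$Q(a)=\{e:a_kZ^4\le e_k\le a_kZ^2\text{ for all }k\}.$$

Call $a$ *admissible* if

$$Z\le\frac1{2m+4},\qquad W^{1+\alpha}\le a_k\omega\le\omega^3\quad\text{for all }k. \tag{3.4}$$

Let $\Lambda=2/(\alpha\eta)$, and take powers of vectors coordinatewise. If $a$ is admissible, so is $a^\Lambda$, and $Q(a^\Lambda)=Q(a)^\Lambda$.

PROPOSITION 3.4. *Let $a$ be admissible. There is a program of class $2+\alpha$, with $X=R^{m+2}$, a linear objective, nonnegative constraints and feasible set $\{0\}$, such that*

$$G\le C\Gamma\ \text{ on }[0,1]^m,\qquad G\ge c\Gamma\ \text{ on }\bigcup_{j\ge0}Q(a^{\Lambda^j}).$$

*Proof.* Put $s=2+\alpha$. Let $a_{jk},\epsilon_j,W_j,Z_j,\omega_j$ be the coordinates of $a^{\Lambda^j}$ and its attached numbers, and put $W_{-1}=\infty$. Then

$$Z_{j+1}=W_j^2,\qquad W_j\le\omega_j\le Z_j^2/2. \tag{3.5}$$

The variables are $y=(u,z_0,z_1,\dots,z_m)$, and the objective is $-u$. Each constraint is built from three parts.

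The first part ties $u$ to $\epsilon_jz_0$ at the $j^{th}$ scale. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ for $|y|\le1$ and to $1$ for $|y|\ge2$. Put

$$\Pi_j=(u-\epsilon_jz_0)^2,\qquad A(y)=u^2+\sum_{j\ge0}\chi(y/W_j)(\Pi_j-\Pi_{j+1}).$$

For $W_j\le|y|\le W_{j-1}$ the series telescopes to

$$A=\chi(y/W_j)\Pi_j+(1-\chi(y/W_j))\Pi_{j+1}. \tag{3.6}$$

In this region $|\nabla^i(A-u^2)|\le C_i\epsilon_j|y|^{2-i}\le C_i|y|^{s-i}$, because $\epsilon_j=W_j^\alpha$. So $A$ has class $s$ by (2.2). Its Hessian is positive semidefinite outside the shells $W_j\le|y|\le2W_j$, and is at least $-C\epsilon_jI$ on the $j^{th}$ shell.

The second part restores convexity. Fix a smooth convex function $\theta$ on $R$ that vanishes on $(-\infty,\frac12]$, has $\theta''>0$ on $(\frac12,3)$, and is affine on $[3,\infty)$. Put

$$S_{jk}(y)=\sum_ww^s\,\theta(|y|/w),$$

where $w$ runs over those of $W_j,2W_j,4W_j,\dots$ that satisfy $w^{1+\alpha}\le a_{jk}\omega_j$. By (3.4) the term $w=W_j$ is present. Its Hessian is at least $c\epsilon_jI$ on the $j^{th}$ shell. Moreover,

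$$S_{jk}(y)\le Ca_{jk}\omega_j|y|\qquad\text{for all }y, \tag{3.7}$$

$$S_{jk}(y)\ge c|y|\min(a_{jk}\omega_j,\ |y|^{1+\alpha})\qquad\text{for }|y|\ge W_j. \tag{3.8}$$

The first estimate is a geometric sum. The second comes from the term with the largest $w\le|y|$.

Each term vanishes for $|y|\le w/2$, and its $i^{th}$ derivative is at most $C_iw^{1+\alpha}|y|^{1-i}$. By (3.4) and (3.5), the numbers $w$ used for a fixed $k$, over all $j$, are separated by factors of at least $2$. Hence $\sum_jS_{jk}$ satisfies (2.2) with $K=\{0\}$ and has class $s$.

The third part carries the substitution. Let $\delta=\delta(z_0,\dots,z_m)$ be the regularized distance from $K_\Phi$, where $\Phi(z)=\prod_{k\in P}z_k^{b_k}$. Put

$$Y_{jk}=a_{jk}\omega_j^2\Big[\theta\big(|z_k|/\omega_j\big)^2+\theta\big(\delta/(2\omega_j)\big)^2\Big].$$

This function is smooth and convex, and vanishes for $|y|\le\omega_j/2$. It satisfies

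$$Y_{jk}\le Ca_{jk}(z_k^2+\delta^2),\qquad a_{jk}(z_k^2+\delta^2)\le C(Y_{jk}+a_{jk}\omega_j^2). \tag{3.9}$$

By (2.3) and (3.4), its derivatives of order at most three are bounded by $Ca_{jk}/\omega_j\le C\omega_j$ on bounded sets. So $\sum_jY_{jk}$ is $C^3$.

For a sufficiently large constant $M\ge1$, the functions

$$g^k=A+M\sum_jS_{jk}+\sum_jY_{jk}$$

are therefore convex and of class $s$. They vanish at $0$ and are positive elsewhere.

To prove $G\le C\Gamma$, it suffices to show that

$$\prod_kg^k(y)^{b_k}\ge cu^2\qquad\text{for all }y.$$

Let $W_j\le|y|\le W_{j-1}$. If $|u|\ge2\epsilon_j|z_0|$, then $g^k\ge A\ge u^2/4$ by (3.6). So it is enough to bound the product below by $c\epsilon_j^2z_0^2$.

If $|y|\ge\omega_j$, then (3.8) and (3.9) give $g^k\ge ca_{jk}(z_k^2+\delta^2)$. The bound follows from (2.4), since $\prod_ka_{jk}^{b_k}=\epsilon_j^2$.

If $W_j\le|y|\le\omega_j$, consider the ratio

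$$\frac{\prod_k\min(a_{jk}\omega_j,\ \tau^{1+\alpha})^{b_k}}{\epsilon_j^2\,\tau}.$$

Its logarithm is concave in $\log\tau$. By (3.4), the ratio equals $1$ at $\tau=\omega_j$ and $1/\epsilon_j$ at $\tau=W_j$. It is therefore at least $1$ in between, and (3.8) bounds the product below by $c\epsilon_j^2|y|^2$.

It remains to prove $G\ge c\Gamma$ on the boxes. For $e\in Q(a^{\Lambda^j})$ choose

$$z_k=(e_k/a_{jk})^{1/2}\in[Z_j^2,Z_j],\qquad z_0=\prod_{k\in P}z_k^{b_k},\qquad u=\epsilon_jz_0=\Gamma(e).$$

Then $\delta=0$, and (3.4) and (3.5) give

$$2W_j\le|y|\le(m+2)Z_j\le W_{j-1}/2.$$

Hence $A=\Pi_j=0$, and $S_{ik}=Y_{ik}=0$ for $i<j$. By (3.7) and (3.9),

$$S_{jk}\le Ca_{jk}Z_j^4\le Ce_k,\qquad Y_{jk}\le Ce_k.$$

The remaining terms satisfy

$$\sum_{i>j}(S_{ik}+Y_{ik})\le C|y|\sum_{i>j}\omega_i^2\le CW_j^{1+\alpha}|y|\le Ca_{jk}\omega_j|y|\le Ce_k.$$

Thus $g(y)\le Ce$, and we may take $C\ge1$. By convexity $g(y/C)\le e$, so $G(e)\ge\Gamma(e)/C$. □

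## 4. *Trading 'Vital' Resources.*

We first estimate the gain for all purchases at once.

THEOREM 4.1. *Suppose that* (P) *is analytic or has class $s>1$. There is a finite set $\mathcal N\subset(E\cup\{\infty\})^m$ for which the following hold on $[0,1]^m$.*

(a) *If* (P) *is analytic, then*

$$G(e)\asymp\max_{N\in\mathcal N}\min_ke_k^{1/N_k}. \tag{4.1}$$

(b) *If* (P) *has class $s$, then*

$$c\max_{N\in\mathcal N}\min_ke_k^{1/\min(N_k,s)}\le G(e)\le C\max_{N\in\mathcal N}\min_ke_k^{1/N_k^*}. \tag{4.2}$$

*Conversely, every function of the form on the right of* (4.1) *that vanishes at $0$ is realized by a program with a linear objective and polynomial constraints.*

*Proof.* Let $\mathcal N$ be the set of exponent vectors of plans. The upper bounds are Proposition 3.2. For the lower bounds, apply Proposition 3.3 with $t=\min_ke_k^{1/N_k}$ in (a), and with $t=\min_ke_k^{1/\min(N_k,s)}$ in (b).

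For the converse, take one variable $x_N\ge0$ for each $N\in\mathcal N$, and put

$$f=-\sum_Nx_N,\qquad g^k=\sum_{N:\,N_k<\infty}x_N^{N_k}.$$

Each $N$ has a finite entry. So this is a sum, in the sense of Section 2, of programs with gains $\min_ke_k^{1/N_k}$. □

Part (a) holds on the faces of the cube, so it covers the purchase of any subset of the resources. It also determines how far the feasible set moves.

COROLLARY 4.1. *Let the $g^k$ be analytic, and let $F=\{y\in R^n:g(y)\le0\}$ be nonempty and bounded. Then*

$$H(e)=\max\{\operatorname{dist}(y,F):g(y)\le e\}$$

*is equivalent on $[0,1]^m$ to a function of the form on the right of* (4.1).

*Proof.* Let $V$ be the affine hull of $F$, and define $H_1$ like $H$, with $V$ in place of $F$. Apply Theorem 4.1(a) to the linear objectives $\pm\nu$, where $\nu$ runs over a basis of the normal space of $V$. This shows that $H_1$ is equivalent to a function of the required form.

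Let $\mathcal S$ consist of the sets $S\subset P$ such that some $y'\in V\setminus F$ satisfies all the constraints outside $S$. Put $H_2(e)=\max_{S\in\mathcal S}\min_{k\in S}e_k$. We show that $H\asymp\max(H_1,H_2)$.

Clearly $H\ge H_1$. Moving from the projection of $y'$ on $F$ towards $y'$, by a step proportional to $\min_{k\in S}e_k$, gives $H\ge cH_2$.

Conversely, let $g(y)\le e$, and let $y'$ be the projection of $y$ on $V$. The set $S=\{k:e_k>H_2(e)\}$ is not in $\mathcal S$, so the constraints outside $S$ define $F$ within $V$. They satisfy $g^k(y')\le H_2(e)+CH_1(e)$.

Fix $\hat x$ in the relative interior of $F$. Each constraint either is negative at $\hat x$, or vanishes on $F$ and hence, by analyticity, on $V$. So a step of length at most $C(H_1(e)+H_2(e))$ from $y'$ towards $\hat x$ reaches $F$. □

*Remark 4.1.* Suppose that the constraints are polynomials of degree at most $\Delta$. Every arrow then has weight at most $\Delta$. A simple path has at most $n$ arrows and uses each constraint at most once. Thus every finite $N_k$ is at most $\Delta^{\min(m,n)}$. For bounded $F$, the error bound of [10] for polynomial systems follows from the case $e_1=\dots=e_m$ of Corollary 4.1.

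We now show that the exponent $1/s$ in (4.2) is exactly where this rigidity ends.

THEOREM 4.2. *Let $s>1$, and suppose that $(s-1,s)$ contains no even integer, as is the case for every integer $s$. Let $\Gamma\not\equiv0$ be continuous, nondecreasing and positively homogeneous of degree $1/q>0$ on $R^m_+$. Then $\Gamma$ is realized by a program of class $s$ if and only if either $q\ge s$, or $q\in E$ and*

$$\Gamma(e)\asymp\max_{S\in\mathcal S}\min_{k\in S}e_k^{1/q} \tag{4.3}$$

*for some family $\mathcal S$ of nonempty subsets of $P$.*

*Proof.* Suppose that $q<s$ and that $\Gamma$ is realized. The hypothesis on $s$ gives $\min(N^*,s)=\min(N,s)$. So (4.2) implies

$$\min\big\{G(e),\ \min_ke_k^{1/s}\big\}\asymp\max_{N\in\mathcal N}\min_ke_k^{1/\min(N_k,s)}.$$

Fix $e$ with positive entries. Replace $e$ by $te$, divide by $t^{1/q}$, and let $t\downarrow0$. For small $t$ the left side lies between $c\Gamma(e)$ and $C\Gamma(e)$, with constants independent of $e$, and $\Gamma(e)>0$.

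On the right, the term belonging to $N$ tends to $0$ if some $N_k<q$, and to $\infty$ if all $N_k>q$. Otherwise it tends to $\min\{e_k^{1/q}:N_k=q\}$. The second case cannot occur, and the third must occur at least once. Hence $q\in E$, and (4.3) holds for positive $e$. By continuity it holds for all $e\ge0$.

If $q\in E$, the functions (4.3) are realized by Theorem 4.1.

Finally, let $q\ge s$. Put $\Phi(z)=\Gamma(z_1^q,\dots,z_m^q)$, and let $\delta$ be the regularized distance from $K_\Phi$. On $X=R^{m+1}$ take

$$f=-u,\qquad g^k=|z_k|^q+\delta(u,z)^q.$$

This program has class $s$ and feasible set $\{0\}$. If $g\le e$, then $|z_k|+\delta\le2e_k^{1/q}$, and (2.4) gives $u\le C\Gamma(e)$. The point $z_k=e_k^{1/q}$, $u=\Gamma(e)$ lies in $K_\Phi$ and satisfies $g\le e$. Thus $G\asymp\Gamma$. □

COROLLARY 4.2. *Let $s$ be as in Theorem 4.2, let $m\ge2$, and let all $\gamma_k>0$. Then $\prod e_k^{\gamma_k}$ is realized by a program of class $s$ if and only if $s\sum\gamma_k\le1$. In particular, it is never realized with $C^\infty$ constraints.*

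*Proof.* The product vanishes whenever one coordinate does, so (4.3) would force $\mathcal S=\{P\}$. But then (4.3) fails along $e=(t,1,\dots,1)$. □

Consider now the square-root return, the order seen in [9, Example 4.1]. By Corollary 4.2, a Cobb–Douglas gain of degree $\frac12$ is possible with $C^{1,1}$ constraints and impossible with $C^{2,1}$ constraints. The threshold between them is set by the smallest weight.

THEOREM 4.3. *Let $m\ge2$, let the $b_k>0$ have sum one, and let $0<\alpha<1$. The function*

$$\Gamma(e)=\big(e_1^{b_1}\cdots e_m^{b_m}\big)^{1/2}$$

*is realized by a program with $C^{2,\alpha}$ constraints if $\alpha<\min b_k$, and by no such program if $\alpha>\min b_k$. In the first case $f$ may be taken linear, and $X$ defined by sign restrictions alone.*

*Proof.* Put $s=2+\alpha$, and suppose that $b_1=\min b_k$.

Let $\alpha>b_1$, and assume that $\Gamma$ is realized. The vector $w=(1+1/b_1,1,\dots,1)$ satisfies $\sum b_kw_k=2$ and $w_1>1+1/\alpha=2^*$. Since $m\ge2$, we can perturb $w$, keeping both properties, so that every $w_k>1$.

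At $e_k=t^{w_k}$ we have $\Gamma(e)=t$. Letting $t\downarrow0$ in the upper bound of (4.2), we find $N\in\mathcal N$ with $N_k^*\ge w_k$ for all $k$. Thus every $N_k\ge2$, and $N_1\ge4>s$. The lower bound of (4.2) now gives

$$G(t^s,t^2,\dots,t^2)\ge ct.$$

But $\Gamma(t^s,t^2,\dots,t^2)=t^{1+\alpha b_1/2}$, which is a contradiction.

Now let $\alpha<b_1$. We construct finitely many programs, each with gain at most $C\Gamma$, whose sum has gain at least $c\Gamma$.

First we treat the purchases with $e_i\ge\Gamma(e)$ for a given $i$. Put

$$q=\frac{2-b_i}{1-b_i}>2+\alpha,\qquad \Phi(z)=z_i^{b_i/2}\prod_{k\ne i}z_k^{qb_k/2}.$$

The exponents in $\Phi$ sum to one. Let $\delta$ be the regularized distance from $K_\Phi$. On $X=\{(u,z)\ge0\}$ take

$$f=-u,\qquad g^i=u+z_i,\qquad g^k=|z_k|^q+\delta^q\quad(k\ne i).$$

Write $\rho_i=e_i$ and $\rho_k=e_k^{1/q}$ for $k\ne i$, so that $\Phi(\rho)=\Gamma(e)$. Suppose $g\le e$. If $\rho_i$ is the smallest coordinate of $\rho$, then $u\le\rho_i\le\Gamma(e)$. Otherwise $\delta\le\min_k\rho_k$, and (2.4) gives $u\le C\Gamma(e)$. So the gain is at most $C\Gamma$. When $e_i\ge\Gamma(e)$, the point $\frac12(\Gamma(e),\rho)$ satisfies $g\le e$, and the gain is at least $\Gamma(e)/2$.

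It remains to treat

$$\Omega=\{e\in(0,1]^m:e_k\le\Gamma(e)\text{ for all }k\}.$$

On $\Omega$ we have $\Gamma(e)^2\le e_k^{b_k}\Gamma(e)^{1-b_k}$, and hence

$$\Gamma(e)^{1+1/b_1}\le e_k\le\Gamma(e). \tag{4.4}$$

Since $\alpha<b_1$, we can choose $0<\eta\le1/9$ with

$$(1+1/b_1)(1+3\eta/2)\le1+1/\alpha.$$

For $e\in\Omega$ put $\epsilon=\Gamma(e)^{1/(1+3\eta/2)}$ and $a=\epsilon^{-3\eta}e$. Then $\Gamma(a)=\epsilon$ and $e_k=a_k\omega$. By (4.4),

$$W^{1+\alpha}=\epsilon^{1+1/\alpha}\le a_k\omega\le\epsilon\le\omega^3.$$

So there is $t_0\in(0,1)$ such that, whenever $\Gamma(e)\le t_0$, the vector $a$ is admissible and $e$ is interior to $Q(a)$.

Finitely many of these boxes cover the compact set $\{e\in\Omega:t_0^\Lambda\le\Gamma(e)\le t_0\}$. Their $\Lambda^j$-th powers, $j\ge0$, then cover $\{e\in\Omega:\Gamma(e)\le t_0\}$. For each of the finitely many boxes take the program of Proposition 3.4.

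The sum of all the programs constructed satisfies $G\le C\Gamma$ everywhere, and $G\ge c\Gamma$ wherever $\Gamma\le t_0$. Where $\Gamma\ge t_0$, every $e_k$ is bounded away from zero, and monotonicity gives $G\ge c$. Thus $G\asymp\Gamma$. □

*Remark 4.2.* We do not decide the endpoint $\alpha=\min b_k$. Nor do we classify all homogeneous gains when $(s-1,s)$ contains an even integer.

*Example 4.1.* On $X=R^2$, let

$$f=-x_1,\qquad g^1=x_1^2-x_2,\qquad g^2=x_2^2,\qquad g^3=x_1^2.$$

Then

$$G(e)=\min\big\{(e_1+\sqrt{e_2})^{1/2},\ e_3^{1/2}\big\}\asymp\max\big\{\min(e_1^{1/2},e_3^{1/2}),\ \min(e_2^{1/4},e_3^{1/2})\big\}.$$

The two terms correspond to the arcs $(t,0)$ and $(t,t^2)$. Along the first arc, resource 1 is bought. Along the second, it is released by increasing $x_2$, which uses resource 2. Each resource alone has marginal value zero, while resource 3 bought with either of the others gives an infinite marginal return.

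To summarize, for analytic constraints the infinite shadow prices of [9] can be refined to the law (4.1), and this family of laws cannot be reduced. For $C^{s-1,1}$ constraints, homogeneous gains keep that form above degree $1/s$ and are unrestricted at or below it. A square-root Cobb–Douglas gain in two or more resources is compatible with Hölder continuous Hessians, and the supremum of the possible Hölder exponents is the smallest weight.
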